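\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,enumerate}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\bm{W}}
\newcommand{\Back}{\mathrm{Back}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{pro}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]

\begin{document}
\title{On the Price of Unequal Input Norms in\\ Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Shen, Hu and Cao (2021) state that a wide ReLU recurrent network trained by SGD learns additive functions of the token directions $X_l/\|X_l\|$ in $\widetilde\cO(\sC^2)$ steps. Here $\sC$ is the complexity of the target, and the norms of the $L$ tokens may vary by a factor $C_0$. We determine the true dependence on $C_0$, up to a constant factor in the exponent. Put $\kappa=\log L/\log\frac{C_0+1}{C_0-1}$. For sufficiently wide networks we prove:
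\begin{enumerate}[(1)]
\item Once $\kappa$ exceeds an absolute constant, $\sC^{\Omega(\kappa)}$ steps can be necessary. The majority of the signs of $L$ numbers with magnitudes in $[\frac12,1]$ already needs $L^{\Omega(\log L)}$ steps, so the stated bound, which is $\widetilde\cO(L^{10})$ for this target, is false. Every weight matrix that SGD could reach in that time misclassifies at least $49\%$ of the inputs.
\item $\sC^{\cO(1+\kappa)}$ steps suffice for every additive target, in every input dimension. In particular, majority is learned in polynomially many steps exactly when $C_0\le 1+L^{-\Omega(1)}$.
\end{enumerate}
\end{abstract}

\section{Introduction}
A recurrent neural network (RNN) reads a sequence of tokens $x=(X_1,\dots,X_L)$ through the update
\[
h_l=\phi(\W h_{l-1}+\bm AX_l),\qquad \phi(z)=\max(z,0).
\]
For a randomly initialized network of large width $m$, training by SGD is governed by the neural tangent kernel (NTK). Three guarantees in this regime form the background of this paper.
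\begin{itemize}
\item \emph{Allen-Zhu and Li \cite{AL} show that sums of smooth functions of single tokens are learnable, when the data tokens have one common, small norm.}
\item \emph{Panigrahi and Goyal \cite{PG} extend this to smooth functions of the whole sequence, under the same type of condition.}
\item \emph{Wang, Shen, Hu and Cao \cite{WSHC} use an input scale that does not depend on the target. They also let the token norms vary by a factor $C_0$, and state a bound of $\widetilde\cO(\sC^2)$ steps for targets $\sum_{l,a}\psi_{l,a}(\beta_{l,a}^TX_l/\|X_l\|)$. For polynomials $\psi_{l,a}$ of fixed degree, their complexity $\sC$ depends polynomially on $L$ and $C_0$.}
\end{itemize}
The normalization in the first two results asks for two things: the norms are small, and they are equal. We study the second requirement. According to \cite{WSHC}, dropping it has only a polynomial cost. But a network that receives $X_l$ and must compute a function of $X_l/\|X_l\|$ has to learn a division, and has to do so while its state is occupied by earlier tokens. This raises two questions.
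\begin{itemize}
\item Does learning stay {\bf polynomial in $L$} when the norms vary by a constant factor?
\item What is the {\bf best possible dependence on $C_0$}?
\end{itemize}

\noindent{\bf Our Result.} Both answers are expressed by
\begin{equation}\label{kappa}
\lambda=\log\frac{C_0+1}{C_0-1},\qquad \kappa=\frac{\log L}{\lambda},
\end{equation}
with $\kappa=0$ when $C_0=1$. For $C_0\ge2$ we have $\kappa=\Theta(C_0\log L)$.

\begin{theo}[Informal]
Let $\kappa$ exceed an absolute constant, and let $L^{12}\le S\le\exp(\lambda L^{1/8})$. For the network of \cite{WSHC}, with the best learning rate of order at most $1/m$, the worst-case number of SGD steps needed to learn an additive target of complexity at most $S$ is $S^{\Theta(\kappa)}$. For $\sum_l\sign(X_l)$ with $\frac12\le|X_l|\le1$ it is $L^{\Theta(\log L)}$.
\end{theo}

\noindent{\bf Contribution.}
\begin{itemize}
\item \emph{We give a {\bf counterexample to the main theorem of \cite{WSHC}} for unequal norms. It has scalar tokens and works for every inverse-polynomial scale of the input matrix.}
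\item \emph{We prove a replacement for that theorem on the additive class, with {\bf matching upper and lower exponents} up to a constant factor.}
\item \emph{The lower bound is for the {\bf $0$--$1$ error of all networks in a large ball} around the initialization. It allows predictors with arbitrarily small margin, and it accounts for the random initial output.}
\end{itemize}

\noindent{\bf Notation.} Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Constants in $\cO,\Omega,\Theta$ are absolute. The symbols $\cO_P$ and $o_P$ refer to probability as $m\to\infty$ with everything else fixed. A kernel on a finite set is identified with its matrix. Products, integer powers and scalar functions of kernels are entrywise, while $K^{1/2}$ is the matrix square root and $\succeq$ is the semidefinite order.

\section{Preliminaries}
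\subsection{Concept Class and Function Complexity}
Tokens lie in $\R^d$ and satisfy
\begin{equation}\label{norms}
1/C_0\le\|X_l\|\le1\qquad(1\le l\le L).
\end{equation}
As in \cite{WSHC}, an \emph{additive target} is a function
\[
F^*(x)=\sum_{l=1}^L\sum_a\psi_{l,a}\big(\beta_{l,a}^TX_l/\|X_l\|\big),\qquad \psi_{l,a}(z)=\sum_{i\ge0}c_{l,a,i}z^i,\quad\|\beta_{l,a}\|\le1,
\]
and its complexity is
\begin{equation}\label{comp}
\sC(F^*)=L^{3.5}\sum_{l,a}\Big(1+\sum_{i\ge1}i\,|c_{l,a,i}|\,(C_0\sqrt L)^i\Big).
\end{equation}
A distribution $\cD$ of pairs $(x,y)$ with $y=\pm1$ is \emph{realized} by $F^*$ if (\ref{norms}) and $yF^*(x)\ge1$ hold almost surely.

\begin{exa}\label{maj}
For $d=1$, the majority target $F_{\rm maj}(x)=\sum_l\sign(X_l)$ is additive with $\psi(z)=z$. Its complexity is $L^{4.5}(1+C_0\sqrt L)\le2C_0L^5$.
\end{exa}

\subsection{Results on Positive Definite Functions}
Let $K\succeq0$ be a kernel on a finite set. For a function $g$ on this set put
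\[
\|g\|_K=\min\{\|z\|:g=K^{1/2}z\}=\min\{t\ge0:gg^T\preceq t^2K\},
\]
with $\min\emptyset=\infty$. The second formula and the Schur product theorem give the following rules.
\begin{pro}\label{rules}
If $K\succeq cK'$ with $c>0$, then $\|g\|_K\le\|g\|_{K'}/\sqrt c$. Also $\|gg'\|_{KK'}\le\|g\|_K\|g'\|_{K'}$.
\end{pro}
The kernels of ReLU and of its derivative are
\[
\Gamma(z)=\frac{\sqrt{1-z^2}+(\pi-\arccos z)z}{\pi},\qquad\Sigma(z)=\Gamma'(z)=\frac12+\frac{\arcsin z}{\pi}.
\]
\begin{pro}\label{relu}
Both functions have nonnegative Taylor coefficients with sum $1$, and $\Gamma(0)=1/\pi$, $\Sigma(0)=1/2$. The coefficient of $z^p$ is at least $1/(\pi p^2)$ in $\Sigma$ for odd $p$, and at least $1/(\pi p^3)$ in $\Gamma$ for even $p\ge2$. For $0\le z\le2$,
\begin{equation}\label{gam}
z-z^{3/2}\le1-\Gamma(1-z)\le z.
\end{equation}
\end{pro}
The coefficient bounds follow from the arcsine series and $\binom{2j}{j}\ge4^j/(2j+1)$. For (\ref{gam}), integrate $\Sigma$ over $[1-z,1]$ and use $\arccos(1-z)\le\pi\sqrt{z/2}$.

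\section{Main Results}
The network is
\begin{equation}\label{net}
h_0=\phi(\bm M_0),\qquad h_l=\phi(\W h_{l-1}+\bm AX_l),\qquad f(\W,x)=\bm B^Th_L.
\end{equation}
All initial entries are independent centered Gaussians. Their variance is $2/m$ for $\bm M_0\in\R^m$ and $\W^0\in\R^{m\times m}$, $2\sigma^2/m$ for $\bm A\in\R^{m\times d}$, and $1$ for $\bm B\in\R^m$. The input scale analyzed in \cite{WSHC} is $\sigma=L^{-3/2}$. Only $\W$ is trained, with the loss $\ell(z)=\log(1+e^{-z})$ and the convention $\phi'(0)=0$.

\begin{algorithm}[h]
\caption{One-pass SGD with learning rate $\eta$}\label{sgd}
\For{$t=1,\dots,n$}{
Draw a fresh example $(x_t,y_t)\sim\cD$.\\
Set $\W^t=\W^{t-1}-\eta\nabla_{\W}\ell\big(y_tf(\W^{t-1},x_t)\big)$.}
\end{algorithm}

Write
\[
L^{0-1}_\cD(\W)=\Pr_{\cD}[yf(\W,x)<0],\qquad\cB(R)=\{\W:\|\W-\W^0\|_F\le R/\sqrt m\}.
\]
Call $F^*$ \emph{$R$-hard} if it realizes a finitely supported $\cD$ with the following property. For every sufficiently large $m$, with probability at least $0.99$ over the initialization,
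\begin{enumerate}[(i)]
\item $L^{0-1}_\cD(\W)\ge0.49$ for all $\W\in\cB(R)$, and
\item every run of Algorithm \ref{sgd} with $n\eta m\le R/L$ stays in $\cB(R)$.
\end{enumerate}

\begin{theo}\label{lower}
There are absolute constants $c,\kappa_0,L_0>0$ such that the following holds whenever $L\ge L_0$, $\kappa\ge\kappa_0$ and $0<\sigma\le1$.
\begin{enumerate}[(a)]
\item If $d=1$ and $C_0\le2$, then $F_{\rm maj}$ is $R$-hard for $R=\sigma^3L^{c\kappa}$.
\item If $d=2$ and $L^{12}\le S\le\exp(\lambda L^{1/8})$, then some additive target with $\sC(F^*)\le S$ is $R$-hard for $R=\sigma^3S^{c\kappa}$. All its functions $\psi_{l,a}$ are quadratic.
\end{enumerate}
\end{theo}

\begin{theo}\label{upper}
Let $L\ge3$, $\sigma=L^{-3/2}$, $C_0\ge1$ and $d\ge1$. Let $\cD$ be realized by an additive target of complexity $\sC$. For every $n\ge2$, Algorithm \ref{sgd} with $\eta=1/(Lm)$ satisfies
\[
\limsup_{m\to\infty}\ \E\Big[\frac1n\sum_{t=0}^{n-1}L^{0-1}_\cD(\W^t)\Big]\le\frac{\sC^{\cO(1+\kappa)}\log^2n}{n}.
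\]
\end{theo}

\begin{rem}
Theorem 2 of \cite{WSHC} asserts an average error of $\widetilde\cO(\sC^2/n)+\cO(\log(1/\delta)/n)$, with probability $1-\delta$, for some $\eta=\cO(1/m)$ and every width above a threshold. The logarithms hidden in its proof are those of $n/\delta$. Take $F_{\rm maj}$, $C_0=2$, $\delta=1/4$ and $n=L^{20}$. The asserted error tends to $0$ as $L$ grows. By Theorem \ref{lower}(a), with probability $0.99$ every iterate has error at least $0.49$. So that theorem is false as stated. Our examples do not contradict its equal-norm case.
\end{rem}

\begin{rem}
The gap can be much larger. For $C_0=L^{1/10}$ and $S=L^{12}$, the worst-case number of steps is $\exp(\Theta(L^{1/10}\log^2L))$. Dividing each token by its norm before it enters the network leaves the target unchanged and makes $\kappa=0$. The same task then takes $L^{\cO(1)}$ steps.
\end{rem}

\begin{rem}
Two normalizations vary within \cite{WSHC}. Its algorithm box has $\sigma=1$, which Theorem \ref{lower} covers. Its text gives $\bm B$ variance $1/m$, whereas its kernel estimates correspond to variance $1$. Theorem \ref{lower} holds for both choices, since shrinking $\bm B$ preserves all signs and only reduces the bound on the step length.
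\end{rem}

\section{Sketch Proof of the Main Theorems}\label{sketch}
This section states the intermediate results. Complete proofs are in the supplementary materials.

For the lower bound, $L$ exceeds a sufficiently large absolute constant, $0<\sigma\le1$, and
\[
T=\lfloor L^{1/4}\rfloor,\qquad q=1+\sigma^2L,\qquad\nu=\sigma^2/q\le1/L,\qquad\epsilon_0=1/400.
\]
A \emph{suffix} is a list $u=(U_1,\dots,U_J)$ of $J\le L^{1/8}$ tokens of norm at most $1$. For $\omega\in\{\pm1\}^T$, let $(\omega,u)$ denote the input
\[
\big(\underbrace{e_1,-e_1,e_1,\dots}_{L-2T-J},\ \underbrace{\omega_1e_1,-\omega_1e_1,\dots,\omega_Te_1,-\omega_Te_1}_{2T},\ U_1,\dots,U_J\big),
\]
where $e_1$ is the first basis vector. When $d=1$, the tokens before the suffix contribute $0$ or $1$ to $F_{\rm maj}$. For $s\in\{\pm1\}^J$ put $s\cdot u=(s_1U_1,\dots,s_JU_J)$. We compare tokens by
\[
\Delta(X,X')=\|X\|\|X'\|-X^TX'\in[0,2].
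\]
Given suffixes $u^1,\dots,u^k$ of length $J$ and a real $r>0$, let
\[
V_r=\{(P(u^1),\dots,P(u^k)):P\text{ a real polynomial of degree at most }r\}.
\]
The first step says that a family of suffixes on which polynomials span few dimensions has a hard labeling.

\begin{theo}\label{hard}
Let $k,r\le L^{1/8}$ and $\dim V_r\le\epsilon_0^3k$. Suppose that for all $i\ne j$ some position $l$ has $\Delta(U^i_l,U^j_l)\ge L^{-2}$. Then there is $y\in\{\pm1\}^k$ such that, for every $s\in\{\pm1\}^J$, the uniform distribution on the examples $((\omega,s\cdot u^j),y_j)$ has the property in the definition of $R$-hardness, with
\[
R=\sigma^3L^{r/40-8}.
\]
\end{theo}

The second step uses unequal norms to find such families on which additive targets produce every labeling.

\begin{theo}\label{examples}
In each case of Theorem \ref{lower}, there are suffixes with token norms in $[1/C_0,1]$ and a number $r$ that satisfy the hypotheses of Theorem \ref{hard}, together with the following.
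\begin{enumerate}[(a)]
\item We have $r\ge\kappa/225$. For every $y\in\{\pm1\}^k$ there is $s$ with $y_jF_{\rm maj}(\omega,s\cdot u^j)\ge1$ for all $\omega,j$.
\item We have $r\ge\epsilon_0^3\log S/(48\lambda)$. For every $y\in\{\pm1\}^k$ there is an additive $F^*$ with $\sC(F^*)\le S$ and $F^*(\omega,u^j)=y_j$ for all $\omega,j$.
\end{enumerate}
\end{theo}

These two theorems prove Theorem \ref{lower}. Indeed, a large $\kappa_0$ gives $r\ge640$ in both cases, hence $r/40-8\ge r/80$. In case (b) we also use $L^{\log S/\lambda}=S^\kappa$.

\subsection{Calculation on Kernel Matrix}
For inputs $x,x'$ put $q_l(x)=1+\sigma^2\sum_{j\le l}\|X_j\|^2$ and $Q_l=\sqrt{q_l(x)q_l(x')}$. The infinite-width kernels are given by $K_0=1$ and
\begin{equation}\label{ker}
\rho_l=\frac{K_{l-1}+\sigma^2X_l^TX_l'}{Q_l},\qquad K_l=Q_l\Gamma(\rho_l),\qquad H=\frac12\sum_{l=1}^LK_{l-1}\prod_{j=l}^L\Sigma(\rho_j).
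\end{equation}
They are positive semidefinite, and $\rho_l(x,x)=1$. On a finite set of inputs, the networks in $\cB(R)$ behave as $\xi+g$, where $\xi\sim N(0,K_L)$ and $\|g\|_H\le R$ (Lemma \ref{lin}).

\subsubsection{Forward Correlation}
A difference between two inputs in their last $2T+J$ positions stays visible until the end.
\begin{theo}\label{forward}
For $x=(\omega,u)$, $x'=(\omega',u')$ and every $l$,
\[
1-\rho_l(x,x')\ge\frac\nu2\sum_{j\le l}\Delta(X_j,X_j').
\]
\end{theo}
For a typical pair $\omega,\omega'$, this keeps $\rho_l$ at distance $\Omega(\nu T)$ from the singularity of $\Gamma$ and $\Sigma$ at $1$. The suffix is too short to close that gap, even when its tokens are complex and of size $L^{1/20}$. Hence $H$ is very close to a polynomial in the suffix.
\begin{theo}\label{poly}
Let $r\le L^{1/8}$, and let $g$ be a function on $\{(\omega,u^j)\}$ with $\|g\|_H\le R$. Put $g_\omega=(g(\omega,u^j))_{j\le k}$. For uniformly random $\omega$,
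\[
\E_\omega\dist(g_\omega,V_r)^2\le3R^2kLq\cdot L^{-r/20}.
\]
\end{theo}
Closeness to a polynomial does not determine a sign. To obtain Theorem \ref{hard}, we show that the initial output $\xi$ keeps most predictions away from zero, whichever polynomial is added to it. We then count sign patterns.

\subsubsection{Backward Correlation}
For the upper bound we keep only the first term of $H$, the backward correlation $\frac12\prod_l\Sigma(\rho_l)$. A function of one token uses one factor, and the other factors must supply the constant $1$. The evident bound $\|1\|_{\Sigma(\rho_l)}\le\sqrt2$ would cost $2^{L/2}$ in total. Approximate constants are much cheaper.
\begin{theo}\label{back}
Let $\sigma=L^{-3/2}$, and let $\cX$ be a finite set of inputs satisfying (\ref{norms}). For every $M>0$ and every $l$, some function $w_l$ on $\cX$ satisfies
\[
1-e^{-M^2/2}\le w_l\le1,\qquad\|w_l\|_{\Sigma(\rho_l)}\le e^{M/L}.
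\]
\end{theo}

\subsubsection{Sketch Proof of Theorem \ref{upper}}
We replace division by $\|X_l\|$ with a polynomial of degree about $\log\sC/\lambda$. Each degree costs a factor $L^{\cO(1)}$ in the kernel norm, which leads to the following estimate.
\begin{theo}\label{rkhs}
Let $L\ge3$ and $\sigma=L^{-3/2}$. Let $F^*$ be additive with complexity $\sC$, and let $\cX$ be a finite set of inputs satisfying (\ref{norms}). There is a function $G$ on $\cX$ with $\|G\|_H\le\sC^{\cO(1+\kappa)}$ such that, for $y=\pm1$, $yF^*(x)\ge1$ implies $yG(x)\ge1/2$.
\end{theo}
Theorem \ref{upper} then follows from a regret argument of the kind used in \cite{CG,JT}.

\section{Discussion}
The step of \cite{WSHC} that fails is in the proof of its Theorem 4. There the kernel is expanded in powers of $X_l^TX_l'$. The coefficients depend on the pair of inputs, through $Q_l$ and the token norms, and they are replaced by entrywise lower bounds inside a semidefinite inequality. With equal norms these coefficients are scalars and the step is harmless. With unequal norms it is invalid. For example, let $K$ be the all-ones matrix and $D$ a nonscalar diagonal matrix, however close to $I$. Then $DKD\succeq cK$ fails for every $c>0$. Theorem \ref{lower} shows that no other argument can recover the stated bound.

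The obstruction is different from loss of memory. In our examples the label is determined by the last $L^{1/8}$ tokens. The difficulty comes from the random tokens just before them, which the network still remembers. They make each additional polynomial degree cost a power of $L$, while division by the norm needs a degree of order $\log\sC/\lambda$.

\section{Related Work}
{\bf Wide recurrent networks.} The linearization of ReLU RNNs was developed in \cite{ALS} and used for learning in \cite{AL,PG,WSHC}. The limit (\ref{ker}) is derived in \cite{Yang,RNTK}. The concept class and the division into forward and backward correlation follow \cite{WSHC}, which also contains the idea that near-degenerate correlations avoid a loss of $2^L$. Theorem \ref{back} is a version of that idea for unequal norms. Bounding kernel norms one monomial at a time follows \cite{ADHLW}.

\medskip\noindent{\bf Lower bounds for kernels.} Rotation-invariant kernels in high dimension learn only low-degree polynomials \cite{GMMM,DWY}, and random features cannot efficiently approximate a ReLU neuron \cite{YS}. Theorem \ref{poly} is a recurrent analogue of the first phenomenon, with $\omega$ in the role of the high-dimensional input. Dimension arguments for general kernels appear in \cite{KMS,Hsu}, and a hinge-loss bound for parities appears in \cite{DM}. These results mainly concern squared or margin losses, and \cite{KMS} discusses the extra difficulty of the $0$--$1$ loss. Our majority example uses the standard low-rank approximation of the identity matrix by nearly orthogonal vectors; see \cite{Alon}.

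\medskip\noindent{\bf Lower bounds for RNNs.} A bias toward short memory is established in \cite{Emami,WLL}. Sample lower bounds that grow with the length are given in \cite{FA} for sigmoid RNNs and in \cite{MSWE} for sparse token regression. We know of no earlier lower bound for the additive class in terms of the ratio of the token norms.

\section{Conclusion and Future Work}
For the additive class, the exponent $2$ in the bound $\sC^2$ has to be replaced by $\Theta(\kappa)$ once $\kappa$ is large. Normalizing the tokens therefore gives a provable superpolynomial saving.

Our results have limits. The width is taken sufficiently large and is not quantified. The constants are not optimized, and $L_0$ and $\kappa_0$ are very large. We train only $\W$, and we do not treat the $N$-variables class of \cite{WSHC}. It would be interesting to find the sharp constant in the exponent, and to decide whether training beyond the kernel regime can learn the normalization in polynomially many steps.

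\newpage
\appendix
\noindent{\bf\LARGE Supplementary Materials}

\section{Order of the Proofs}
Sections \ref{sprob} and \ref{stech} contain two tools. Sections \ref{sfor}--\ref{sex} prove Theorems \ref{forward}, \ref{poly}, \ref{hard} and \ref{examples} in that order, which completes the lower bound. Sections \ref{sback}--\ref{sgen} prove the upper bound. The two parts share only the preliminaries and Lemma \ref{lin}.

\section{A Probability Lemma}\label{sprob}
\begin{lem}\label{count}
Let $L$ exceed a sufficiently large absolute constant. Let $V\subset\R^k$ be a subspace with $1\le\dim V\le\epsilon_0^3k$. Let $\xi$ be a centered Gaussian vector with covariance $\succeq\tau^2I$, where $\tau>0$, and let $y\in\{\pm1\}^k$ be uniform and independent of $\xi$. With probability at least $1-2e^{-400}$,
\begin{equation}\label{good}
\#\{j:y_j(\xi_j+v_j)<-\tau/L\}\ge(\tfrac12-2\epsilon_0)k\qquad\text{for all }v\in V.
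\end{equation}
\end{lem}
\begin{proof}
Suppose that $|\xi_j+v_j|\le\tau/L$ for some $v\in V$ and all $j$ in a set $I$ with $|I|\ge\epsilon_0k$. Let $Z$ be the projection of $\xi|_I$ onto the orthogonal complement of $V|_I$ in $\R^I$. Then $\|Z\|^2\le k\tau^2/L^2$. For fixed $I$, the vector $Z$ is Gaussian with variance at least $\tau^2$ in every direction of a space of dimension at least $\epsilon_0k/2$. So this event has probability at most
\[
e^k\,\E e^{-L^2\|Z\|^2/\tau^2}\le e^k(1+2L^2)^{-\epsilon_0k/4}.
\]
For large $L$, the sum over all $I$ is at most $e^{-k}$.

Next fix $\xi$, and let $D=\dim V$. The sets $\{j:\xi_j+v_j>0\}$, $v\in V$, form a class of VC dimension at most $D$ \cite{WD}. By Sauer's lemma their number is at most $(ek/D)^D\le e^{\epsilon_0^2k}$. By Hoeffding's inequality, a fixed sign pattern agrees with $y$ in more than $(\frac12+\epsilon_0)k$ places with probability at most $e^{-2\epsilon_0^2k}$. So some pattern does with probability at most $e^{-\epsilon_0^2k}$.

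Outside these two events (\ref{good}) holds. Finally, $\dim V\ge1$ forces $\epsilon_0^2k\ge400$.
\end{proof}

\section{Technical Lemmas for RNN}\label{stech}
Let $p_l=\W h_{l-1}+\bm AX_l$, and let $D_l$ be the diagonal matrix with entries $\phi'((p_l)_i)$. With $\Back_L=\bm B$ and $\Back_{l-1}=\W^TD_l\Back_l$, the gradient is
\begin{equation}\label{grad}
\nabla f(\W,x)=\sum_{l=1}^LD_l\Back_l\,h_{l-1}^T.
\end{equation}
We use the following known limit.

\begin{pro}[\cite{Yang}; see also \cite{RNTK}]\label{limit}
Fix $L,d,\sigma$ and inputs $x,x'$. At $\W=\W^0$, the following hold in probability as $m\to\infty$.
\begin{enumerate}[(a)]
\item $\langle h_l(x),h_l(x')\rangle\to K_l(x,x')$ and $\frac1m\langle\nabla f(\W^0,x),\nabla f(\W^0,x')\rangle\to H(x,x')$.
\item The empirical distribution of the entries of $\sqrt m\,p_l(x)$ tends to $N(0,2q_l(x))$.
\item $\frac1m\|\Back_l(x)\|_4^4$ tends to a finite limit.
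\end{enumerate}
\end{pro}
This is the master theorem of \cite{Yang} and its NTK computation for the simple RNN, applied to the vectors $\sqrt m\,h_l$ and $\Back_l$. Its hypotheses hold because $\phi$ and $\phi'$ are polynomially bounded, and the readout is centered, independent of the other parameters and used only in the output.

\begin{lem}\label{lin}
Fix $R$ and a finite set $\cX$ of inputs.
\begin{enumerate}[(a)]
\item Uniformly over $x\in\cX$ and $\W,\W'\in\cB(R)$,
\begin{gather*}
\|\nabla f(\W,x)-\nabla f(\W^0,x)\|_F=o_P(\sqrt m),\\
f(\W',x)-f(\W,x)=\langle\nabla f(\W,x),\W'-\W\rangle+o_P(1).
\end{gather*}
\item The initialization can be coupled with $\xi\sim N(0,K_L)$ in $\R^\cX$ so that the sets $\{f(\W,\cdot):\W\in\cB(R)\}$ and $\{\xi+g:\|g\|_H\le R\}$ have Hausdorff distance $o_P(1)$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) A superscript $0$ denotes the value at $\W^0$. With probability tending to $1$, $\|\W\|\le4$ on $\cB(R)$. Since
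\[
p_l-p_l^0=\W(h_{l-1}-h_{l-1}^0)+(\W-\W^0)h_{l-1}^0,
\]
induction gives $\|h_l-h_l^0\|\le\|p_l-p_l^0\|=\cO_P(m^{-1/2})$.

Fix $\theta>0$. The $i$-th entries of $D_l$ and $D_l^0$ can differ only if $|(p_l^0)_i|\le\theta/\sqrt m$ or $|(p_l-p_l^0)_i|>\theta/\sqrt m$. The first case covers at most $(\theta+o_P(1))m$ indices, and the second covers $\cO_P(\theta^{-2})$. As $\theta$ is arbitrary, only $o_P(m)$ entries differ. H\"older's inequality and Proposition \ref{limit}(c) give $\|(D_l-D_l^0)\Back_l^0\|=o_P(\sqrt m)$.

Downward induction on $l$ now gives $\|D_l\Back_l-D_l^0\Back_l^0\|=o_P(\sqrt m)$, and (\ref{grad}) proves the first claim. Along a segment, $f$ is continuous and piecewise polynomial, with derivative given by (\ref{grad}) outside finitely many points. Integration proves the second claim.

(b) Let $K_{(m)}$ and $H_{(m)}$ be the finite-width Gram matrices that converge to $K_L$ and $H$. Given the hidden states, $f(\W^0,\cdot)$ has law $N(0,K_{(m)})$. Write it as $K_{(m)}^{1/2}Z$ with $Z$ standard Gaussian, and put $\xi=K_L^{1/2}Z$. As $\W$ ranges over $\cB(R)$, the function $\langle\nabla f(\W^0,\cdot),\W-\W^0\rangle$ ranges over $\{H_{(m)}^{1/2}z:\|z\|\le R\}$. Now use (a) and the continuity of the matrix square root.
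\end{proof}

\section{Forward Correlation: Proof of Theorems \ref{forward} and \ref{poly}}\label{sfor}
Call the last $2T+J\le3T$ positions the \emph{window}. All earlier tokens have norm $1$, and $K_{l-1}\ge0$. So at each position of the window
\begin{equation}\label{win}
q/2\le q_{l-1}\le q_l\le q,\qquad Q_{l-1}/Q_l\ge1-2/L,\qquad\rho_l\ge-2\nu.
\end{equation}

\begin{proof}[Proof of Theorem \ref{forward}]
Before the window both sides vanish. Inside it, write $\Delta_l=\Delta(X_l,X_l')$. The Cauchy--Schwarz inequality gives $Q_l\ge Q_{l-1}+\sigma^2\|X_l\|\|X_l'\|$. Hence
\[
Q_l(1-\rho_l)\ge Q_{l-1}(1-\Gamma(\rho_{l-1}))+\sigma^2\Delta_l,
\]
and by (\ref{win}),
\[
1-\rho_l\ge(1-2/L)(1-\Gamma(\rho_{l-1}))+\nu\Delta_l.
\]
Put $\theta=(1-2/L)(1-\sqrt{6T/L})$. Let $z_l=0$ before the window and $z_l=\theta z_{l-1}+\nu\Delta_l$ inside it. Then $z_l\le6T\nu\le6T/L$. Since $\Gamma$ is increasing, (\ref{gam}) and induction give $1-\rho_l\ge z_l$. The theorem follows because $\theta^{3T}\ge1-\cO(L^{-1/8})\ge1/2$.
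\end{proof}

\begin{lem}\label{holo}
Let $\Lambda=L^{1/20}$, and let $\omega,\omega'$ differ in at least $T/4$ entries. For each suffix $u'$ there is a real polynomial $P$ of degree at most $r$ such that, for every suffix $u$,
\[
|H((\omega,u),(\omega',u'))-P(u)|\le2Lq\Lambda^{-r}.
\]
\end{lem}
\begin{proof}
At least $T/2$ positions before the suffix have $\Delta_l=2$. So Theorem \ref{forward} and (\ref{win}) give $|\rho_{L-J}|\le1-\nu T/2$. This correlation does not depend on $u$.

Now let the tokens of $u$ be complex, with Hermitian norm at most $\Lambda$, and read $\|X_l\|^2$ as $X_l^TX_l$ in (\ref{ker}). Each suffix token changes $q_l(x)$ by at most $\sigma^2\Lambda^2=q\nu\Lambda^2$, and $J\nu\Lambda^2\le L^{-3/4}$. Thus for $l>L-J$ the principal square root makes $Q_l$ holomorphic, and
\[
q/3\le|Q_l|\le2q,\qquad|Q_{l-1}/Q_l|\le1+\cO(\nu\Lambda^2),\qquad|\sigma^2X_l^TX_l'/Q_l|\le3\nu\Lambda.
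\]
By Proposition \ref{relu}, $\Gamma$ and $\Sigma$ are holomorphic in the unit disc, with $|\Gamma(\zeta)|\le\Gamma(|\zeta|)\le1$ and $|\Sigma(\zeta)|\le1$. If $|\rho_{l-1}|\le1-z$ with $0<z\le\nu T$, then (\ref{gam}) gives
\[
|\rho_l|\le\Gamma(1-z)+\cO(\nu\Lambda^2)\le1-z+\cO(\nu\Lambda^2),
\]
where we used $z^{3/2}\le\nu T^{3/2}/\sqrt L\le\nu$. Over the suffix the total loss is $\cO(\nu J\Lambda^2)=\cO(\nu L^{9/40})$, which is less than $\nu T/4$.

So $|\rho_l|\le1-\nu T/4$ throughout the suffix. Therefore $H$ is holomorphic in $u$ on this domain, and $|H|\le Lq$ there. For a real suffix $u$, apply Cauchy's estimate to $\zeta\mapsto H((\omega,\zeta u),(\omega',u'))$ on $|\zeta|\le\Lambda$. It bounds the homogeneous Taylor term of degree $p$ by $Lq\Lambda^{-p}$. Take for $P$ the sum of the terms with $p\le r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{poly}]
Let $\Pi$ be the orthogonal projection of $\R^k$ onto $V_r^\perp$. Split $H$ into $k\times k$ blocks $H_{\omega\omega'}$. If $\omega,\omega'$ differ in at least $T/4$ entries, Lemma \ref{holo} applied to each column gives $\|\Pi H_{\omega\omega'}\|_F\le2kLq\Lambda^{-r}$. For fixed $\omega$, Hoeffding's inequality shows that the remaining $\omega'$ form a fraction at most $e^{-T/8}\le\Lambda^{-r}$. For these we use $\|H_{\omega\omega'}\|\le kLq$.

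The norm of a symmetric block matrix is at most the largest row sum of the norms of its blocks. So the matrix with blocks $\Pi H_{\omega\omega'}\Pi$ has norm at most $2^T\cdot3kLq\Lambda^{-r}$. Since $gg^T\preceq R^2H$, the sum $\sum_\omega\|\Pi g_\omega\|^2$ is at most $R^2$ times this norm.
\end{proof}

\section{Hard Labelings: Proof of Theorem \ref{hard}}
Index $K_L$ and $H$ by the pairs $(\omega,j)$. By (\ref{ker}), they depend only on inner products between tokens at the same position. So they are the same for every $s$. Let $\xi\sim N(0,K_L)$, with blocks $\xi_\omega\in\R^k$.

\medskip\noindent\emph{Step 1: each $\xi_\omega$ is nondegenerate.} Fix $\omega$ and restrict the kernels to its $k$ inputs. We have $\nu\ge\sigma^2/(2L)$. So Theorem \ref{forward}, the separation hypothesis and (\ref{win}) bound the off-diagonal entries of $\rho_L$ in absolute value by $1-\sigma^2/(4L^3)$.

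Choose an even integer $p$ with $4L^3\sigma^{-2}\log(2k)\le p\le L^4\sigma^{-2}$. The off-diagonal entries of $\rho_L^p$ are at most $1/(2k)$, so $\rho_L^p\succeq I/2$. Proposition \ref{relu} gives $\Gamma(\rho_L)\succeq I/(2\pi p^3)$. Conjugating by the diagonal matrix with entries $\sqrt{q_L(x)}\ge\sqrt{q/2}$, we get
\[
\operatorname{Cov}(\xi_\omega)\succeq\frac{q}{4\pi p^3}I\succeq\tau^2I,\qquad\tau=\frac{\sqrt q\,\sigma^3}{4L^6}.
\]

\noindent\emph{Step 2: choice of $y$.} Call $\omega$ \emph{bad} if (\ref{good}) fails for $\xi_\omega$, $y$ and $V_r$. Since $V_r$ contains the constants, Lemma \ref{count} applies. Averaging over $y$ gives a fixed $y$ for which the expected fraction of bad $\omega$ is at most $2e^{-400}$. By Markov's inequality, this fraction is at most $\epsilon_0$ with probability at least $0.999$ over $\xi$. Assume this event.

\medskip\noindent\emph{Step 3: every function in the ball fails.} Let $\|g\|_H\le R$. Write $g_\omega=v_\omega+\Pi g_\omega$ with $v_\omega\in V_r$. By Theorem \ref{poly}, the fraction of pairs $(\omega,j)$ with $|(\Pi g_\omega)_j|>\tau/(2L)$ is at most
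\[
\frac{4L^2}{\tau^2}\cdot3R^2Lq\,L^{-r/20}=192\,R^2\sigma^{-6}L^{15-r/20}=\frac{192}{L}\le\epsilon_0.
\]
Discard these pairs and all pairs with bad $\omega$, and apply (\ref{good}) to $v_\omega$. We find that
\[
y_j(\xi+g)(\omega,j)<-\tau/(2L)
\]
on a fraction at least $\frac12-4\epsilon_0=0.49$ of all pairs.

\medskip\noindent\emph{Step 4: finite width.} The number $\tau/(2L)$ does not depend on $m$. So Lemma \ref{lin}(b) gives property (i) with probability at least $0.999-o(1)$. Also $H(x,x)\le Lq/2<L^2$. By Lemma \ref{lin}(a), with probability tending to $1$, $\|\nabla f\|_F\le L\sqrt m$ on $\cB(R)$ for all inputs in the support. Since $|\ell'|\le1$, an SGD step from a point of $\cB(R)$ then has length at most $\eta L\sqrt m$. Property (ii) follows by induction on the step. \qed

\section{The Two Examples: Proof of Theorem \ref{examples}}\label{sex}
\begin{proof}[Proof of (a)]
Put $\mu=e^{-\lambda}=(C_0-1)/(C_0+1)$. Since $C_0\le2$, we have $\lambda\ge\log3>1$. Let
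\[
k=\lfloor L^{1/8}/2\rfloor,\qquad J=2k,\qquad N=\lceil16\mu^{-2}\log k\rceil,\qquad r=\frac{\log k}{25\lambda}.
\]
For large $L$ we have $\log k\ge\frac19\log L$, so $\kappa/225\le r\le L^{1/8}$.

There are unit vectors $a_1,\dots,a_k\in\R^N$ with $|a_i^Ta_j|\le\mu/2$ for $i\ne j$. Indeed, for independent uniform vectors in $\{\pm N^{-1/2}\}^N$, each pair fails with probability at most $2e^{-N\mu^2/8}\le2/k^2$, and there are fewer than $k^2/2$ pairs. Define
\[
U^j_l=\frac{2a_l^Ta_j-1}{1+\mu},\qquad U^j_{k+l}=1\qquad(1\le l\le k).
\]
All magnitudes lie between $(1-\mu)/(1+\mu)=1/C_0$ and $1$. For $l\le k$, the token $U^j_l$ is positive exactly when $l=j$. In particular $\Delta(U^i_j,U^j_j)\ge2/C_0^2\ge1/2$ for $i\ne j$.

The suffix $u^j$ is a fixed affine function of $a_j\in\R^N$. Hence
\[
\dim V_r\le\binom{N+\lfloor r\rfloor}{N}\le\big(e(1+N/r)\big)^r,
\]
where we used that the last expression increases with $r$. Now $N/r\le425\lambda e^{2\lambda}\le425e^{3\lambda}$, so $e(1+N/r)\le e^{8+3\lambda}\le e^{11\lambda}$. Thus $\dim V_r\le k^{11/25}\le\epsilon_0^3k$.

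Given $y$, take $s_l=s_{k+l}=y_l$. The suffix $s\cdot u^j$ contributes
\[
\sum_{l\le k}y_l\big(\sign(U^j_l)+1\big)=2y_j
\]
to $F_{\rm maj}$. The other tokens contribute $0$ or $1$, so $y_jF_{\rm maj}\ge1$.
\end{proof}

\begin{proof}[Proof of (b)]
Let
\[
k=J=\Big\lfloor\frac{\log S}{12\lambda}\Big\rfloor,\qquad r=\frac{\epsilon_0^3k}{2},\qquad b=\sqrt{C_0^2-1},\qquad t_j=\frac{jb}{k}.
\]
The range of $S$ gives $\lfloor\kappa\rfloor\le k\le L^{1/8}$. For large $\kappa_0$ it follows that $r\ge1$ and $r\ge\epsilon_0^3\log S/(48\lambda)$. We also have $C_0\le1+2/\lambda\le L^{1/8}$, and $\kappa\ge1$ gives $b^2\ge4/L$. Define
\[
U^j_l=(1,\ t_j-t_l)/C_0\qquad(1\le j,l\le k).
\]
These tokens have norms in $[1/C_0,1]$. The suffixes lie on a line, so $\dim V_r\le r+1\le\epsilon_0^3k$. In the unit disc $\Delta(X,X')\ge\det(X,X')^2/2$. Hence for $i\ne j$,
\[
\Delta(U^i_l,U^j_l)\ge\frac{b^2}{2k^2C_0^4}\ge L^{-2}.
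\]

Given $y$, we interpolate it by a rational function. Let $\mathrm i=\sqrt{-1}$ and $\Phi(t)=\prod_l(t-t_l-\mathrm i)$, and put
\[
\Psi(t)=\frac1{\Phi(t)}\sum_jy_j\Phi(t_j)\prod_{n\ne j}\frac{t-t_n}{t_j-t_n}=\sum_l\frac{c_l}{t-t_l-\mathrm i}.
\]
Then $\Psi(t_j)=y_j$, and the residues are
\[
c_l=\sum_jy_j\,\frac{\Phi(t_j)}{\prod_{n\ne j}(t_j-t_n)}\cdot\frac{\prod_{n\ne j}(t_l+\mathrm i-t_n)}{\prod_{n\ne l}(t_l-t_n)}.
\]
Put $E_j=\prod_{n\ne j}(1+(t_j-t_n)^{-2})^{1/2}$. The two fractions have moduli $E_j$ and $E_l/|t_l+\mathrm i-t_j|\le E_l$. Each distance $nb/k$ occurs at most twice in $E_j$, so
\[
\frac{\log E_j}{k}\le\int_0^1\log\Big(1+\frac1{b^2t^2}\Big)dt=\log\frac{C_0^2}{C_0^2-1}+\frac{2\arctan b}{b}\le\lambda+\frac\pi{C_0}\le3\lambda.
\]
Here we used $\arctan b\le\frac\pi2\sin(\arctan b)=\pi b/(2C_0)$ and $\lambda\ge2/C_0$. Therefore $|c_l|\le ke^{6k\lambda}\le k\sqrt S$.

For the unit vector $z=(1,t)/\sqrt{1+t^2}$ we have $1/(t-\mathrm i)=z_1(z_2+\mathrm iz_1)$. The real quadratic form $\operatorname{Re}\big(c_lz_1(z_2+\mathrm iz_1)\big)$ is bounded by $|c_l|$ on the unit circle. So it equals $\gamma_{l,1}(\beta_{l,1}^Tz)^2+\gamma_{l,2}(\beta_{l,2}^Tz)^2$ with unit vectors $\beta_{l,a}$ and $|\gamma_{l,a}|\le|c_l|$.

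Apply this form to the direction of the $l$-th suffix token, and sum over $l$. The result is an additive target with $F^*(\omega,u^j)=\operatorname{Re}\Psi(t_j)=y_j$. By (\ref{comp}),
\[
\sC(F^*)\le L^{3.5}\cdot2k\big(1+2k\sqrt S\,C_0^2L\big)\le6L^5\sqrt S\le S.\qedhere
\]
\end{proof}

\section{Backward Correlation: Proof of Theorem \ref{back}}\label{sback}
Put $b=M/L$. If $b\ge1/2$, take $w_l=1$, whose norm is at most $\sqrt2\le e^b$. Assume from now on that $b<1/2$.

Let $o$ be the all-zero sequence, so that $q_l(o)=1$. Since $\Gamma(z)\ge z$, the recursion (\ref{ker}) gives $K_l(x,o)\ge K_{l-1}(x,o)\ge1$. Hence
\[
\rho_l(x,o)\ge q_l(x)^{-1/2}\ge(1+L^{-2})^{-1/2}.
\]
Choose unit vectors $z_x$, $x\in\cX\cup\{o\}$, with Gram matrix $\rho_l$. The angle $\alpha_x$ between $z_x$ and $z_o$ is acute, with $\tan\alpha_x\le1/L$. For a standard Gaussian vector $\gamma$, define
\[
w_l(x)=\Pr[\gamma^Tz_x>0\mid\gamma^Tz_o>b].
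\]
Write $\gamma^Tz_x=\cos\alpha_x\,\gamma^Tz_o+\sin\alpha_x\,\gamma'$, where $\gamma'\sim N(0,1)$ is independent of $\gamma^Tz_o$. Given $\gamma^Tz_o>b$, this can be nonpositive only if $\gamma'\le-M$. So $w_l\ge1-e^{-M^2/2}$.

The kernel $\Sigma(\rho_l)$ is the Gram matrix in $L^2$ of the random variables $\sqrt2\cdot\mathbf 1\{\gamma^Tz_x>0\}$. The value $w_l(x)$ is the inner product of this variable with $\mathbf 1\{\gamma^Tz_o>b\}/(\sqrt2\Pr[\gamma^Tz_o>b])$. Therefore
\[
\|w_l\|_{\Sigma(\rho_l)}^2\le\frac1{2\Pr[\gamma^Tz_o>b]}\le\frac1{1-b}\le e^{2b}.
\]
This proves the theorem. \qed

\section{Complexity of Functions: Proof of Theorem \ref{rkhs}}
We use Bernstein's theorem in the following form \cite[Theorem 8.2]{Tref}. Suppose that a function is real on $[-1,1]$, and is analytic and bounded by $M$ in the ellipse $\{(\zeta+\zeta^{-1})/2:1\le|\zeta|<\varrho\}$. Then a real polynomial of degree at most $N$ approximates it on $[-1,1]$ within $2M\varrho^{-N}/(\varrho-1)$.

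\begin{lem}\label{mono}
In the setting of Theorem \ref{rkhs}, let $\|\beta\|\le1$, $i\ge1$ and $0<\varepsilon\le1$. There is a function $P$ on $\cX$ with $|P-(\beta^TX_l/\|X_l\|)^i|\le\varepsilon$ and
\[
\log\|P\|_{\Sigma(\rho_l)}\le\cO(1+\kappa)\cdot\big(i\log(C_0L)+\log(1/\varepsilon)\big).
\]
\end{lem}
\begin{proof}
Define three functions of $x$:
\[
a=\sqrt{q_{l-1}/q_l},\qquad v=\beta^TX_l/\sqrt{q_l},\qquad t=\|X_l\|^2/q_l=(1-a^2)/\sigma^2.
\]
We have $K_{l-1}\succeq Q_{l-1}/\pi$, and $1/Q_l$ is a positive semidefinite kernel of rank one. So (\ref{ker}) gives $\|a\|_{\rho_l}\le\sqrt\pi\le2$ and $\|v\|_{\rho_l}\le1/\sigma$. By Propositions \ref{rules} and \ref{relu},
\begin{equation}\label{mon}
\|v^ia^j\|_{\Sigma(\rho_l)}\le\sqrt\pi\,(i+j)L^{3i/2}2^j\qquad\text{when }i+j\text{ is odd}.
\end{equation}
Choose $\iota\in\{0,1\}$ so that $i+\iota$ is odd. Then
\[
(\beta^TX_l/\|X_l\|)^i=v^ia^\iota\chi(t),\qquad\chi(t)=t^{-i/2}(1-\sigma^2t)^{-\iota/2}.
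\]

\emph{Approximating $\chi$.} Put $C=C_0(1+1/L)$ and $\mu=(C-1)/(C+1)$. Since $q_l\le1+L^{-2}$, we have $t\in[C^{-2},1]$. The affine map from $[-1,1]$ onto this interval sends $(\zeta+\zeta^{-1})/2$ to
\[
t=\frac{(C+1)^2}{4C^2}(1+\mu\zeta)(1+\mu/\zeta).
\]
Take $\varrho=\mu^{-1/2}$. For $1\le|\zeta|<\varrho$, the last two factors have positive real part and modulus between $1-\sqrt\mu\ge1/(C+1)$ and $2$. So $t\notin(-\infty,0]$ and $(2C)^{-2}\le|t|\le4$. Thus $\chi$ is analytic there and bounded by $2(2C)^i$. Also $\varrho-1\ge1/(C+1)$.

Bernstein's theorem gives a polynomial $\widetilde\chi$ of degree at most $N$ with error at most $4(C+1)(2C)^i\mu^{N/2}$ on $[C^{-2},1]$. Let $N\ge1$ be the least integer for which this is at most $\varepsilon$. Put $P=v^ia^\iota\widetilde\chi(t)$. Since $|v|,a\le1$, this function has the required accuracy.

\emph{The degree.} If $C_0\le2$, then $\mu\le e^{-\lambda}+1/L$, so
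\[
\log(1/\mu)\ge\min(\lambda,\log L)-\log2\ge\tfrac13\min(\lambda,\log L).
\]
If $C_0\ge2$, then $\log(1/\mu)\ge2/C\ge1/C_0\ge\lambda/4$. In both cases $\log L/\log(1/\mu)=\cO(1+\kappa)$. Hence
\begin{equation}\label{deg}
N\log L\le\cO(1+\kappa)\cdot\big(i\log(C_0L)+\log(1/\varepsilon)\big).
\end{equation}

\emph{The norm.} View $\widetilde\chi$ as a polynomial in $a^2$. It is bounded by $3C^i$ on a subinterval of $[0,1]$ of length $\sigma^2(1-C^{-2})\ge L^{-4}$. So its Chebyshev coefficients on that interval have absolute value at most $6C^i$. The sum of the absolute coefficients is at most $3^j$ for the $j$-th Chebyshev polynomial, and at most $4L^4$ for the affine map of the interval onto $[-1,1]$. Hence the absolute coefficients of $\widetilde\chi$ in powers of $a^2$ sum to at most $6C^i(N+1)(12L^4)^N$.

By (\ref{mon}), $\log\|P\|_{\Sigma(\rho_l)}\le\cO(i\log(C_0L)+N\log L)$. Now apply (\ref{deg}).
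\end{proof}

\begin{proof}[Proof of Theorem \ref{rkhs}]
We may assume that $F^*$ has at least one term, so $\sC\ge L^{3.5}$. By (\ref{comp}),
\[
\sum_{l,a}\sum_{i\ge1}|c_{l,a,i}|(C_0\sqrt L)^i\le\sC.
\]
In particular the nonconstant terms of $F^*$ sum to at most $\sC$ in absolute value. Clip the total constant term to $[-\sC-1,\sC+1]$. This preserves every inequality $yF^*(x)\ge1$.

Remove the terms with $(C_0\sqrt L)^i>8\sC$, which changes $F^*$ by at most $1/8$. Each remaining term has $i\log(C_0L)\le2\log(8\sC)$. Approximate it by Lemma \ref{mono} with $\varepsilon=1/(8\sC)$, at a further total error of at most $1/8$. Let $P_l$ be the sum of the resulting terms at position $l$, and include the constant in $P_1$. Then
\[
\Big|F^*-\sum_lP_l\Big|\le\frac14,\qquad\sum_l|P_l|\le4\sC,\qquad\sum_l\|P_l\|_{\Sigma(\rho_l)}\le\sC^{\cO(1+\kappa)}.
\]
Take $w_j$ from Theorem \ref{back} with $M=\sqrt{2\log(16L\sC)}$, and put
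\[
G=\sum_lP_l\prod_{j\ne l}w_j.
\]
Then $|G-\sum_lP_l|\le4\sC Le^{-M^2/2}=1/4$, so $|G-F^*|\le1/2$. Finally, $H\succeq\frac12\prod_j\Sigma(\rho_j)$, so Proposition \ref{rules} gives
\[
\|G\|_H\le\sqrt2\,e^M\sum_l\|P_l\|_{\Sigma(\rho_l)}\le\sC^{\cO(1+\kappa)}.\qedhere
\]
\end{proof}

\section{Generalization: Proof of Theorem \ref{upper}}\label{sgen}
Let $Z$ be the number of steps $t\le n$ with $y_tf(\W^{t-1},x_t)<0$. Each example is independent of the preceding iterate, so $\E Z=\E\sum_{t=0}^{n-1}L^{0-1}_\cD(\W^t)$. Since $Z\le n$, Fatou's lemma allows us to fix the $n$ examples and bound $\limsup_m\E Z$ over the initialization.

Apply Theorem \ref{rkhs} to $\cX=\{x_1,\dots,x_n\}$. It gives $G$ with $y_tG(x_t)\ge1/2$ and $\|G\|_H\le R_0=\sC^{\cO(1+\kappa)}$. The entries of $\xi\sim N(0,K_L)$ have variance at most $2$. So $\max_t|\xi(x_t)|\le\sqrt{8\log n}$ with probability at least $1-2/n$.

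Put $b=2(\log n+\sqrt{8\log n}+1)$. By Lemma \ref{lin}(b), some $\W^*\in\cB(bR_0)$ has $f(\W^*,\cdot)=\xi+bG+o_P(1)$. With probability at least $1-2/n-o(1)$, it satisfies $y_tf(\W^*,x_t)\ge\log n$ for all $t$. Its loss on each example is then at most $1/n$.

We have $H(x,x)\le L(1+L^{-2})/2<L$. By Lemma \ref{lin}(a), with probability tending to $1$, $\|\nabla f(\W,x_t)\|_F^2\le Lm$ on $\cB(n+bR_0)$. Each step from this ball then has length at most $1/\sqrt m$, so all iterates lie in $\cB(n)$.

Write $\ell_t=\ell(y_tf(\W^{t-1},x_t))$, and expand the square in the SGD update. Lemma \ref{lin}(a), the convexity of $\ell$ and the inequality $(\ell')^2\le\ell$ give
\[
m\|\W^t-\W^*\|_F^2\le m\|\W^{t-1}-\W^*\|_F^2-\frac2L\Big(\ell_t-\frac1n\Big)+\frac{\ell_t}L+o_P(1).
\]
Summing over $t$ yields $\sum_t\ell_t\le Lb^2R_0^2+2+o_P(1)$. Each mistake has $\ell_t\ge\log2$, and the exceptional events contribute at most $2+o(1)$ to $\E Z$. Therefore
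\[
\limsup_{m\to\infty}\E Z\le\frac{Lb^2R_0^2+2}{\log2}+2\le\sC^{\cO(1+\kappa)}\log^2n.
\]
Dividing by $n$ proves the theorem. \qed

\end{document}
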